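# The Maximum Entropy learning Rule maximizes the entropy of large, smooth topographic maps only when the input components are independent

Claude

*Autonomous unpublished manuscript*

## Abstract

This note determines for which inputs Van Hulle's Maximum Entropy learning Rule (MER) maximizes a map's output entropy in $d\ge2$ dimensions. We consider the averaged rule, smooth positive periodic densities, and lattices with bounded second differences and Jacobians bounded away from zero. As the lattice grows, maximal entropy can be sustained if and only if the input components are independent. The same criterion decides whether such lattices can be asymptotically equiprobable equilibria on the square, under the original border rule.

We then determine the weight density for two classes of periodic inputs. For nearly uniform densities and initial lattices, each Fourier mode is reproduced, to first order, with a direction-dependent factor between $2d/(3d-1)$ and $1$. For even diagonal ridges of any contrast in two dimensions, we construct equilibria that obey a closed-form magnification law, with a local exponent between $2/3$ and $8/9$. Their limiting entropy deficit is at most one third of the mutual information between the two input components. This constant is sharp, and the deficit can be arbitrarily large.

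## 1 Introduction

Van Hulle (1997) introduced MER as a multidimensional counterpart of an entropy-maximizing scalar quantizer (Van Hulle and Martinez, 1993). The lattice divides the input space into quadrilaterals, and every vertex of the active quadrilateral takes a fixed step towards the input, componentwise. In one dimension the equilibria are equiprobable. For $d$ dimensions, Proposition 5 of that paper argues that the weight density becomes proportional to the input density, whatever the latter may be. A later rule obtains equiprobability by adapting kernel radii instead (Van Hulle, 1998).

The relation between the two densities is called the magnification law. It has been studied mainly for other algorithms: 1) Kohonen's map, for which power laws were derived in one dimension (Ritter and Schulten, 1986; Dersch and Tavan, 1995), and 2) quantizers without a fixed lattice, such as the neural gas (Martinetz *et al.*, 1993). For Kohonen's map, product grids are equilibria when the input components are independent (Fort and Pagès, 1995). The magnification theory essentially stops at such factorizing cases (Villmann and Claussen, 2006), and dependent components have been explored by simulation (Merényi *et al.*, 2007).

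Here we ask what MER does when the input components are dependent. We show that, on smooth lattices, every form of dependence costs entropy, so that the proportionality claimed in 1997 fails in general. We also compute this cost for two classes of inputs. The continuum expansion and the Fourier analysis around a uniform lattice are ideas of Ritter and Schulten (1986, 1988), and the easy half of our criterion is the analogue of Fort and Pagès' product grids. We know of no earlier version of the converse, or of the two laws in Section 4.

## 2 Averaged Learning Rule

Unless stated otherwise, $d\ge2$ and $p$ is a smooth, positive density on the unit torus, regarded as a periodic function on $\mathbb R^d$. Put $h=1/n$. The $N=n^d$ neurons are labeled by the sites $x\in h\mathbb Z^d$, modulo 1, and their weights satisfy $w(x+e_k)=w(x)+e_k$. Superscripts denote components.

The quadrilaterals are the images of the lattice cubes under the piecewise multilinear interpolation $W$ of the weights. Let $S(x)$ be the union of the $2^d$ quadrilaterals around neuron $x$. When the lattice is untangled, *i.e.* $W$ is one-to-one, MER moves $w(x)$ by $\eta\,Sgn(v-w(x))$ whenever the input $v$ falls in $S(x)$, modulo 1. Averaging over $v$ and rescaling time gives

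$$\dot w(x)=\frac{F(x)}{2^{d-1}h^{d+1}},\qquad F(x)=\int_{S(x)}Sgn(v-w(x))\,p(v)\,dv. \tag{1}$$

All our results concern this averaged rule. The normalized activation probability, the weight density and the *entropy deficit* are

$$P(x)=2^{-d}\int_{S(x)}p,\qquad \lambda_n(x)=\frac{(2h)^d}{Vol\,S(x)},\qquad \mathcal D=\log N+\sum_xP(x)\log P(x). \tag{2}$$

Logarithms are natural. We have $\mathcal D\ge0$, with equality exactly when the neurons are equiprobable.

The asymptotic argument of Van Hulle (1997) presupposes a smooth lattice, which we make precise as follows. Write $\nabla w$ for the matrix of forward difference quotients and $\nabla^2w$ for the second difference quotients. A lattice is *$K$-regular* if, at every site,

$$|\nabla^2w|\le K,\qquad \det\nabla w\ge1/K.$$

Since $\nabla w$ has mean $\mathrm{Id}$, it then stays in a compact set of invertible matrices. On each lattice neighborhood, $DW$ is within $O(h)$ of one such matrix. Hence, for large $n$, $W$ is a covering of the torus homotopic to the identity, and the lattice is untangled. Using the probabilities of the quadrilaterals instead of those of the neurons changes $\mathcal D$ by only $O(h)$ on such lattices.

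## 3 Entropy Maximization and Independence

If $p$ is the product of its marginals, then the grid of marginal quantiles is an equilibrium with $\mathcal D=0$. In Appendix 2 we prove the converse. *If $p$ is not a product, then for every $K$ there is a $c>0$ such that, for all large $n$, every $K$-regular equilibrium has $\mathcal D>c$.* Nor can a $K$-regular trajectory keep $\mathcal D\le c$ for longer than a fixed time. The density need not be close to uniform.

The mechanism is the following. In one dimension, the sign in eq. (1) changes exactly at the boundary between two quantization regions. In higher dimensions it changes on a coordinate hyperplane, which cuts thin wedges off the quadrilaterals. Let $\Phi(x)$ be the limit of the weights, and $\rho=p(\Phi)\det D\Phi$ the limit of $NP$. Denote by $\nabla'$ and $\Delta'$ the gradient and Laplacian in the variables other than $x_k$. We show in Appendix 1 that

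$$\partial_t\Phi^k=\frac{\rho}{|\nabla\Phi^k|}\Big(\partial_k\Phi^k\;\partial_k\log\rho+\tfrac12\Delta'\Phi^k\Big)+O(|\nabla'\Phi^k|). \tag{3}$$

The first term equalizes the activation probabilities. The second comes from the wedges: it resists bending of the lattice, and it is absent from the 1997 argument. If $\rho\equiv1$, the maximum principle forces each $\Phi^k$ to depend on $x_k$ alone. The map is then a product grid, and an equiprobable product grid requires a product density.

Periodicity is not the cause of this obstruction. In Appendix 2 we also treat densities on the square, with the original "overload" regions along the border.

## 4 Magnification Laws

We treat two classes of inputs. For both, the regularity of the lattice is proved rather than assumed. Let $I$ be the mutual information between the input components, *i.e.* the relative entropy of $p$ with respect to the product of its marginals.

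Firstly, let $p=1+\varepsilon f$, with $f$ smooth and of mean zero, and $\varepsilon$ small. Write $f(v)=\sum_\kappa\hat f(\kappa)e^{i\kappa\cdot v}$, with $\kappa\in2\pi\mathbb Z^d\setminus\{0\}$, and define

$$\alpha(\kappa)=\frac{\omega(\kappa)}{1+\omega(\kappa)},\qquad \omega(\kappa)=\sum_{k=1}^d\frac{2\kappa_k^2}{|\kappa|^2-\kappa_k^2}, \tag{4}$$

with $\alpha=1$ on the coordinate axes. In Appendix 3 we show that every trajectory starting near the uniform lattice remains regular and eventually satisfies, uniformly in $N$,

$$\lambda_n(x)=1+\varepsilon\sum_\kappa\alpha(\kappa)\hat f(\kappa)e^{i\kappa\cdot w(x)}+O(\varepsilon^2+\varepsilon h), \tag{5}$$

$$\mathcal D=\frac{\varepsilon^2}2\sum_\kappa(1-\alpha(\kappa))^2|\hat f(\kappa)|^2+O(\varepsilon^3+\varepsilon^2h). \tag{6}$$

Thus the magnification depends on the direction in which the density varies. It equals 1 along the axes and takes its minimum, $2d/(3d-1)$, along the main diagonals. To leading order, $\mathcal D\le\big(\frac{d-1}{3d-1}\big)^2I$. In two dimensions, the minimal factor is $4/5$ and the bound is $I/25$.

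Secondly, let $d=2$ and $p(v)=\varphi(v^1+v^2)$, with $\varphi$ smooth, positive, even and 1-periodic, and $\int_0^1\varphi=1$. The contrast is now arbitrary. In Appendix 4 we construct regular equilibria whose weight density converges to the solution $\lambda$ of

$$\Psi(\lambda)=c\,p,\qquad
\Psi(\lambda)=\begin{cases}\left(\dfrac{\lambda(2\lambda+1)}3\right)^{3/4},&\lambda\ge1,\\[3mm] \lambda^{9/8}\,e^{3(\lambda-1)/16}\left(\dfrac{2\lambda+1}3\right)^{-3/32},&\lambda\le1,\end{cases} \tag{7}$$

where $c$ is fixed by $\int\lambda=1$. The local exponent $\beta=d\log\lambda/d\log p$ is

$$\beta(\lambda)=\frac{4(2\lambda+1)}{3(4\lambda+1)}\quad(\lambda\ge1),\qquad \beta(\lambda)=\frac{8(2\lambda+1)}{3(\lambda^2+6\lambda+3)}\quad(\lambda\le1). \tag{8}$$

It decreases from $8/9$ in deep troughs to $2/3$ on sharp crests. At $\lambda=1$ it equals $4/5$, which agrees with eq. (4), although the two calculations are separate. The limiting deficit $\mathcal D_\infty$ is at most $I/3$, and it is at least $(I-2)/3$ if $\varphi\ge1/2$. Hence, an untangled equilibrium of MER can miss the maximal entropy by any number of bits.

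Finally, we note what is not proved. We do not treat irregular lattices or the fluctuations caused by a finite learning rate. We do not show that the ridge equilibria are stable, or that regular equilibria exist for every density.

## References

Dersch, D.R., and Tavan, P. (1995). Asymptotic level density in topological feature maps. *IEEE Trans. Neural Networks*, **6**, 230-236.

Fort, J.-C., and Pagès, G. (1995). On the a.s. convergence of the Kohonen algorithm with a general neighborhood function. *Ann. Appl. Probab.*, **5**, 1177-1216.

Krylov, N.V., and Safonov, M.V. (1980). A certain property of solutions of parabolic equations with measurable coefficients. *Izv. Akad. Nauk SSSR Ser. Mat.*, **44**, 161-175.

Lieberman, G.M. (1996). *Second Order Parabolic Differential Equations.* World Scientific: Singapore.

Martinetz, T.M., Berkovich, S.G., and Schulten, K.J. (1993). "Neural-gas" network for vector quantization and its application to time-series prediction. *IEEE Trans. Neural Networks*, **4**, 558-569.

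Merényi, E., Jain, A., and Villmann, T. (2007). Explicit magnification control of self-organizing maps for "forbidden" data. *IEEE Trans. Neural Networks*, **18**, 786-797.

Ritter, H., and Schulten, K. (1986). On the stationary state of Kohonen's self-organizing sensory mapping. *Biol. Cybern.*, **54**, 99-106.

Ritter, H., and Schulten, K. (1988). Convergence properties of Kohonen's topology conserving maps: fluctuations, stability, and dimension selection. *Biol. Cybern.*, **60**, 59-71.

Van Hulle, M.M. (1997). The formation of topographic maps that maximize the average mutual information of the output responses to noiseless input signals. *Neural Computation*, **9**, 595-606.

Van Hulle, M.M. (1998). Kernel-based equiprobabilistic topographic map formation. *Neural Computation*, **10**, 1847-1871.

Van Hulle, M.M., and Martinez, D. (1993). On an unsupervised learning rule for scalar quantization following the maximum entropy principle. *Neural Computation*, **5**, 939-953.

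Villmann, T., and Claussen, J.C. (2006). Magnification control in self-organizing maps and neural gas. *Neural Computation*, **18**, 446-469.

## Appendix 1: Properties of averaged MER

Throughout the appendices, constants $C,c>0$ are independent of $n$. Let $B=[-1,1]^d$, with outward normal $\nu$. A *stencil* is a family of vectors $z_y$, $y\in\{-1,0,1\}^d$, with $z_0=0$. Let $Z$ be its piecewise multilinear interpolant on $B$, and let $z^o,z^e$ be its odd and even parts in $y$. We identify a matrix $A$ with the stencil $z_y=Ay$. Define

$$G(z)=\int_BSgn(Z)\det DZ\,dy.$$

The stencil of neuron $x$ is $z_y=(w(x+hy)-w(x))/h$. Substituting $v=w+hZ(y)$ in eq. (1) gives

$$2^{d-1}\dot w=p(w)\frac{G(z)}h+J(z,w),\qquad J=\int_BSgn(Z)\Big(\int_0^1Z\cdot\nabla p(w+shZ)\,ds\Big)\det DZ\,dy. \tag{9}$$

Note that $z^e_y/h=(w(x+hy)+w(x-hy)-2w(x))/(2h^2)$ is a fixed linear combination of nearby values of $\nabla^2w$.

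**Proposition 1:** In a neighborhood of any compact set of invertible matrices, $G$ has a Lipschitz derivative, and

$$DG^k(z)[\zeta]=\int_{\partial B}sgn(Z^k)\;\zeta\cdot(\mathrm{cof}\,DZ)\,\nu\,dS,\qquad G(z)=\int_0^1DG(z^o+sz^e)[z^e]\,ds. \tag{10}$$

Here the stencil $\zeta$ is interpolated in the same way as $z$.

*Proof:* Let $z$ be close to $A$, and let $a$ be row $k$ of $A$. We claim that $\{|Z^k|\le\delta\}$ has measure at most $C\delta$, both in $B$ and in $\partial B$. In $B$, some partial derivative of $Z^k$ has a fixed sign and is bounded away from zero, so Fubini's theorem applies. The same holds on a face $y_j=\pm1$ if $|a_l|\ge|a|_\infty/(2d)$ for some $l\ne j$. Otherwise $|a\cdot y|\ge|a|_\infty/2$ on that face, and $Z^k$ stays away from zero. This proves the claim. It follows that

$$z\mapsto sgn(Z^k)\ \text{ is Lipschitz into }L^1(B)\text{ and into }L^1(\partial B). \tag{11}$$

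For smooth $g$, the transport formula gives

$$\frac d{ds}\Big|_{s=0}\int_Bg(Z+s\zeta)\det D(Z+s\zeta)\,dy=\int_{\partial B}g(Z)\,\zeta\cdot(\mathrm{cof}\,DZ)\,\nu\,dS.$$

Indeed, it holds on each of the $2^d$ subcubes, and the inner faces cancel because $(\mathrm{cof}\,DZ)\nu$ involves only tangential derivatives. Integrate this identity along a segment of stencils, and let $g(\xi)\to sgn(\xi^k)$ boundedly. This yields the first formula, whose right-hand side is Lipschitz by eq. (11).

For an odd stencil, $Sgn(Z)$ is odd and $\det DZ$ is even. Hence $G(z^o)=0$, which gives the second formula. QED.

**Proposition 2:** Consider solutions of eq. (1), with $n\to\infty$, that are $K$-regular on time intervals exhausting $\mathbb R$. Along a subsequence, and up to integer translations, $w\to\Phi$, $\nabla w\to D\Phi$ and $NP\to\rho=p(\Phi)\det D\Phi$, locally uniformly in $(x,t)$. The derivatives $\partial_t\Phi$, $D\Phi$ and $D^2\Phi$ are bounded, $\det D\Phi\ge1/K$, and eq. (3) holds almost everywhere.

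*Proof:* We have $z=\nabla w+O(h)$ and $z^e=O(h)$. By eqs. (9) and (10), $\dot w$ is bounded. The Arzelà-Ascoli theorem gives convergence of $w$. The bound on $\nabla^2w$ then gives convergence of $\nabla w$, and hence of $NP$.

The bounded functions $z^e_y/h$ converge weak-$*$ to $\frac12D^2\Phi(y,y)$. Writing $\Phi_{jl}=\partial_j\partial_l\Phi$, the interpolant of this stencil is

$$E(y)=\tfrac12\sum_j\Phi_{jj}|y_j|+\sum_{j<l}\Phi_{jl}\,y_jy_l.$$

The coefficients multiplying $z^e/h$ in eq. (10) converge locally uniformly, so we may pass to the limit in eq. (9). With $A=D\Phi$ and $a=\nabla\Phi^k$, we obtain

$$2^{d-1}\partial_t\Phi^k=\rho\Big[\int_{\partial B}sgn(a\cdot y)\,(A^{-1}E)\cdot\nu\,dS+\int_Bsgn(a\cdot y)\,Ay\cdot\nabla\log p(\Phi)\,dy\Big]. \tag{12}$$

Put $\Gamma_{jl}=A^{-1}\Phi_{jl}$, and suppose first that $a=a_ke_k$. Apart from a common factor $2^{d-1}sgn(a_k)$, the contributions to the bracket are:

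- $\Gamma^k_{kk}+\frac12\sum_{j\ne k}\Gamma^k_{jj}$, from the faces $y_k=\pm1$;
- $\Gamma^j_{jk}$, from the faces $y_j=\pm1$, for each $j\ne k$;
- $\partial_k(\log p\circ\Phi)$, from the volume integral.

Now $\sum_j\Gamma^j_{jk}=\partial_k\log\det D\Phi$. Also, row $k$ of $A^{-1}$ is $e_k/a_k$, so $\Gamma^k_{jj}=\Phi^k_{jj}/a_k$. The contributions therefore add up to $\partial_k\log\rho+\Delta'\Phi^k/(2a_k)$. This is eq. (3) without an error term.

For general $A$, expand $\partial_k\log\rho$ as above. The bracket in eq. (12) and the main term of eq. (3), divided by $\rho$, are both linear in the bounded quantities $D^2\Phi$ and $\nabla\log p(\Phi)$. By eq. (11), their coefficients are Lipschitz in $A$. If $|\nabla'\Phi^k|$ is small, compare $A$ with the matrix obtained by deleting the off-diagonal entries of row $k$. This bounds the error by $C|\nabla'\Phi^k|$. If it is not small, the same bound follows from boundedness. QED.

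## Appendix 2: The independence criterion

We use two standard facts (Krylov and Safonov, 1980; Lieberman, 1996, chapter VII). Let $U$ solve $\partial_tU=a\Delta U+b\cdot\nabla U$ almost everywhere on a torus, for all $t$. Assume that $a>0$, $1/a$ and $b$ are bounded and measurable, and that $\partial_tU$ and $D^2U$ are bounded.

1. (Maximum principle.) The spatial maximum of $U$ is nonincreasing in $t$, and its minimum is nondecreasing.
2. (Harnack inequality.) If $U\ge0$ from time $t$ on, then $\max U(\cdot,t+1)\le C\min U(\cdot,t+2)$, with $C$ independent of $t$.

**Proposition 3:** Let $d\ge2$, and let $p$ be a smooth, positive density on the torus.

(a) If $p$ is a product, then for some $K$ and all large $n$ there is a $K$-regular equilibrium with $\mathcal D=0$.

(b) If $p$ is not a product, then for every $K$ there are $c,L,n_0>0$ with the following property. For $n\ge n_0$, every solution of eq. (1) that is $K$-regular throughout a time interval of length $L$ has $\mathcal D>c$ at some time in that interval. In particular, every $K$-regular equilibrium has $\mathcal D>c$.

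*Proof:* For (a), take $w^k(x)=Q_k(x_k)$, where $Q_k$ is the quantile function of the $k$th marginal. It is smooth, with positive derivative. The quadrilaterals are boxes of probability $h^d$, and each of the $2^d$ boxes around a neuron lies in its own orthant. Hence $F=0$ and $P=1/N$.

Suppose that (b) fails. Then for each $m$ there is a solution with $n\ge m$ that is $K$-regular and has $\mathcal D\le1/m$ for $|t|\le m$. Let $\Phi$ be a limit as in Proposition 2. At each time, $\int\rho\,dx=1$ and $\int\rho\log\rho\,dx=0$, so $\rho\equiv1$. Equation (3) becomes

$$\partial_t\Phi^k=a\,\Delta'\Phi^k+b\cdot\nabla'\Phi^k,\qquad a=\frac1{2|\nabla\Phi^k|}, \tag{13}$$

with $a$, $1/a$ and $b$ bounded.

By Fubini's theorem, for almost every fixed value of $x_k$ the restriction $U$ of $\Phi^k$ solves eq. (13) on a $(d-1)$-dimensional torus. Let $m(t)$ be its minimum and $o(t)$ its oscillation at time $t$. Applying the two facts to $U-m(t)$ gives

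$$o(t+2)\le o(t+1)\le C\,(m(t+2)-m(t))\le C\,(o(t)-o(t+2)).$$

Thus $o(t+2)\le\frac C{C+1}\,o(t)$ for all $t\in\mathbb R$. Since $D\Phi$ is bounded, so is $o$, and iterating from $t\to-\infty$ gives $o\equiv0$.

By continuity, $\Phi^k(x,0)$ depends on $x_k$ only, for every $k$. These functions are diffeomorphisms of the circle, and $p(\Phi)\prod_k\partial_k\Phi^k=1$. Hence $p$ is a product, a contradiction. QED.

We now turn to the bounded $n\times n$ lattice of Van Hulle (1997), with sites $((i-\frac12)h,(j-\frac12)h)$. The links joining the border neurons to their neighbors are extended outwards as rays, which delimit the overload regions. A region $H$ with $n_H$ vertices enters the update of each vertex with multiplicity $4/n_H$, and contributes $P(H)/n_H$ to its activation probability. Regularity is defined as before, wherever the differences exist.

**Proposition 4:** Let $p$ be smooth and positive on the closed unit square, and zero outside it. Then $p$ is a product if and only if, for some $K$, there is a sequence of $K$-regular equilibria with $n\to\infty$, weights in the square, and $\sum_x|P(x)-1/N|\to0$.

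*Proof:* If $p$ is a product, take $w^k(x)=Q_k(x_k)$. Each region has probability $n_Hh^2/4$, so $F=0$ and $P=1/N$.

Conversely, consider such a sequence. The bounds on $w$ and $\nabla^2w$ imply a bound on $\nabla w$. Along a subsequence, $w$ and $\nabla w$ converge uniformly to $\Phi$ and $D\Phi$, where $\Phi$ is $C^{1,1}$ on the closed square and $\det D\Phi\ge1/K$. The derivation of eq. (3) is local, so it applies to the interior neurons, with $\rho\equiv1$ and $\partial_t\Phi=0$. Therefore, almost everywhere,

$$|\partial_2^2\Phi^1|\le C|\partial_2\Phi^1|,\qquad|\partial_1^2\Phi^2|\le C|\partial_1\Phi^2|. \tag{14}$$

It remains to find the boundary conditions. Fix a point $x^*$ inside the side $x_1=0$, and let $A=D\Phi(x^*)$ have columns $A_1,A_2$. Consider border neurons whose sites tend to $x^*$. Each has two overload regions, bounded by three rays whose directions tend to $-A_1$. Suppose that the middle ray leaves the square after $b_n$ link lengths.

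We claim that $b_n$ is bounded. If not, pass to a subsequence with $b_n\to\infty$ and fix $R$. Take the triangle spanned by the neuron, a neighbor on the border, and the point $R$ link lengths along the middle ray. For large $n$ it lies in the square, by convexity, and in an overload region. Its area is at least $cRh^2$. As $R$ is arbitrary, the overload probability divided by $h^2$ tends to infinity. Choose $k$ with $A_1^k\ne0$. Every input in the overload regions farther than $Ch$ from the neuron gives the same sign in component $k$, and all other activating inputs have probability $O(h^2)$. Hence $F^k\ne0$, which is impossible at an equilibrium.

Thus $\Phi$ maps the side into the boundary of the square. The image is a $C^1$ curve with nonzero tangent, so it lies in a single wall. Let $\Phi^k$ be the component that is constant on this side, and $\Phi^l$ the other one. Then $A_2^k=0$, while $A_1^k\ne0$ and $A_2^l\ne0$.

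Use the coordinates $v=w+hAy$. Along a subsequence, the wall tends to a line $y_1=-b$, with $b\ge0$. Dividing $F=0$ by $h^2$ and passing to the limit gives

$$\int_0^1\!\!\int_{-1}^1Sgn(Ay)\,dy_2\,dy_1+2\int_{-b}^0\int_{-1}^1Sgn(Ay)\,dy_2\,dy_1=0.$$

Component $k$ gives $b=1/2$. Put $s=A_1^l/|A_2^l|$, and let $\chi$ denote clipping to $[-1,1]$. Component $l$ then gives

$$\int_0^1\big(\chi(sy)-\chi(sy/2)\big)\,dy=0,$$

which forces $s=0$. So the normal derivative of $\Phi^l$ vanishes on this side. The same reasoning applies to all four sides.

After a quarter turn of the input square, if necessary, $\Phi^1$ is constant on $x_1=0$, and so $\partial_1\Phi^2=0$ there. Equation (14) and Gronwall's inequality, along almost every horizontal line, give $\partial_1\Phi^2\equiv0$. Then $\Phi^2$ is the constant component on $x_2=0$, so $\partial_2\Phi^1=0$ there, and likewise $\partial_2\Phi^1\equiv0$.

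Hence $\Phi=(\Phi^1(x_1),\Phi^2(x_2))$. It is onto the square, since it maps sides into walls. As $\rho\equiv1$, $p$ is a product. QED.

## Appendix 3: Nearly uniform inputs

Put $u=w-x$, and let $\bar u$ be its mean. For a periodic lattice function $g$, define

$$[g]=\max_{x\ne x'}\frac{|g(x)-g(x')|}{|x-x'|^{1/2}},\qquad\|g\|=\max|g|+[g],\qquad\|u\|_*=[\nabla^2u].$$

Since differences have mean zero,

$$\|u-\bar u\|+\|z-\mathrm{Id}\|+\|z^e/h\|\le C\|u\|_*. \tag{15}$$

Define the difference operator $M_h$ by $DG(\mathrm{Id})[z^e/h]=-2^{d-1}M_hu$. As $DG(\mathrm{Id})$ vanishes on odd stencils, we may replace $z^e$ by $z-\mathrm{Id}$ in this definition.

**Proposition 5:** If $\dot u=-M_hu+g$, then

$$\|u(t)\|_*\le\|e^{-tM_h}u(0)\|_*+C\sup_{s\le t}[g(s)]. \tag{16}$$

The first term is at most $C\|u(0)\|_*$ and tends to zero as $t\to\infty$.

*Proof:* Take $u=\hat u\,e^{i\theta\cdot x/h}$ with $\theta\in[-\pi,\pi]^d$. At $x=0$, the interpolant of $z-\mathrm{Id}$ is $h^{-1}(\prod_j\phi_j(y_j)-1)\hat u$, where $\phi_j(y)=1-|y|+|y|e^{i\theta_jsgn\,y}$. Put $c_j=\cos(\theta_j/2)$. The averages of $\phi_j$ and of $sgn(y)\phi_j$ over $[-1,1]$ are $c_j^2$ and $\frac i2\sin\theta_j$. By eq. (10), $M_h$ has symbol $h^{-2}M(\theta)$, where

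$$M_{kk}=2-2\cos\theta_k\prod_{l\ne k}c_l^2,\qquad M_{kj}=\sin\theta_k\sin\theta_j\prod_{l\ne j,k}c_l^2\quad(j\ne k).$$

With $q_k=2\sin(\theta_k/2)\prod_{l\ne k}c_l$, this matrix and its quadratic part at $\theta=0$ are

$$M=qq^T+2\,\mathrm{diag}\Big(1-\prod_{l\ne k}c_l^2\Big),\qquad M_0(\theta)=\theta\theta^T+\tfrac12\mathrm{diag}(|\theta|^2-\theta_k^2). \tag{17}$$

Both are positive definite for $\theta\ne0$. Indeed, the $k$th diagonal term vanishes only when $\theta$ lies on axis $k$, and there $q_k\ne0$ and $\theta_k\ne0$. By compactness, $M(\theta)\ge c|\theta|^2$. In particular, every nonconstant mode decays.

The rest is the usual Schauder argument. Put $T=\max(1,t/h^2)$. The first derivatives of $M$ are $O(|\theta|)$ and its higher derivatives are bounded. Duhamel's formula therefore gives

$$|\partial_\theta^\gamma e^{-th^{-2}M}|\le CT^{|\gamma|/2}e^{-cT|\theta|^2},\qquad|\gamma|\le d+2.$$

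Let $\Theta_t$ be the kernel of $e^{-tM_h}$ on the infinite lattice. Integrating its Fourier integral by parts, we get, for $0\le m\le3$ and $j\in\mathbb Z^d$,

$$h^m|\nabla^m\Theta_t(hj)|\le CT^{-(d+m)/2}\big(1+|j|/\sqrt T\big)^{-d-2}.$$

Hence $\sum|\Theta_t|\le C$, which bounds the first term of eq. (16). For $m=2,3$ we have $\sum_x\nabla^m\Theta_t(x)=0$ and $\sum_x|\nabla^m\Theta_t(x)|\,|x|^{1/2}\le Ct^{1/4-m/2}$. Consequently,

$$\max|\nabla^me^{-tM_h}g|\le Ct^{1/4-m/2}[g].$$

At two sites a distance $\delta$ apart, the values of $\nabla^2e^{-tM_h}g$ thus differ by at most $C[g]\min(t^{-3/4},\delta t^{-5/4})$. The integral of this bound over $t>0$ is $C[g]\delta^{1/2}$. Variation of constants now gives eq. (16). QED.

**Proposition 6:** Let $d\ge2$ and $p=1+\varepsilon f$, with $f$ smooth, periodic and of mean zero. There are $r,\varepsilon_0,n_0>0$, depending only on $d$ and $f$, such that the following holds for $0<\varepsilon\le\varepsilon_0$ and $n\ge n_0$. Every solution of eq. (1) with $\|u(0)\|_*\le r$ exists and is 2-regular for all $t\ge0$. For all large $t$ it satisfies eqs. (5) and (6), with constants depending only on $d$ and $f$. If $f$ is even, these solutions include an equilibrium.

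*Proof:* Put $g=\dot u+M_hu$. By eq. (9),

$$2^{d-1}g=(p(w)-1)\frac{G(z)}h+\frac{G(z)-DG(\mathrm{Id})[z^e]}h+J(z,w).$$

Assume that $\|u\|_*$ is small enough for Proposition 1 to apply. By eqs. (10) and (15), the first two terms have norms at most $C\varepsilon\|u\|_*$ and $C\|u\|_*^2$. By eq. (11), $J/\varepsilon$ and its gradient in $w$ are bounded and Lipschitz in $z$, uniformly in $h$. Moreover, $2^{1-d}J(\mathrm{Id},w)=\varepsilon\nabla f(w)+O(\varepsilon h)$ in the $C^1$ norm. Therefore

$$\|g-\varepsilon\nabla f(\cdot+\bar u)\|\le C(\|u\|_*^2+\varepsilon\|u\|_*+\varepsilon h). \tag{18}$$

Let $m(t)=\sup_{s\le t}\|u(s)\|_*$. While $m$ is small, eqs. (16) and (18) give $m\le C_1(r+\varepsilon+m^2)$, with $C_1\ge1$. Choose $r_1\le1/(4C_1)$ so small that $\|u\|_*\le r_1$ implies eq. (18) and 2-regularity. Take $r,\varepsilon_0\le r_1/(4C_1)$. Then $m\le r_1$ implies $m\le3r_1/4$. By continuity, the solution exists for all time, with $m<r_1$.

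Restarting eq. (16) at late times shows that $\ell=\limsup_{t\to\infty}\|u\|_*$ satisfies $\ell\le C_1(\varepsilon+\ell^2)$. Thus $\ell\le2C_1\varepsilon$. Since $d\bar u/dt$ is the mean of $g$, it is eventually $O(\varepsilon)$.

Define a smooth periodic field $\psi$ by $\hat\psi(\kappa)=iM_0(\kappa)^{-1}\kappa\hat f(\kappa)$. Taylor's formula gives $M_h\psi=\nabla f+O(h)$ in $C^1$. The remainder $u_1=u-\varepsilon\psi(\cdot+\bar u)$ satisfies

$$\dot u_1+M_hu_1=g-\varepsilon M_h\psi(\cdot+\bar u)-\varepsilon D\psi(\cdot+\bar u)\frac{d\bar u}{dt}.$$

By eq. (18), the right-hand side eventually has norm $O(\varepsilon^2+\varepsilon h)$. By eq. (16), $\|u_1\|_*$ is eventually of the same order. Hence $DZ=\mathrm{Id}+\varepsilon D\psi(x+\bar u)+O(\varepsilon^2+\varepsilon h)$, and $w=x+\bar u+O(\varepsilon)$. Up to errors $O(\varepsilon^2+\varepsilon h)$, it follows that

$$\lambda_n=1-\varepsilon\,\mathrm{div}\,\psi(w),\qquad NP=1+\varepsilon(f+\mathrm{div}\,\psi)(x+\bar u).$$

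The Fourier coefficients of $-\mathrm{div}\,\psi$ are $\kappa^TM_0(\kappa)^{-1}\kappa\,\hat f(\kappa)$. Off the axes, the Sherman-Morrison formula applied to eq. (17) gives $\kappa^TM_0^{-1}\kappa=\alpha(\kappa)$. On the axes, $M_0\kappa=|\kappa|^2\kappa$, so the factor is 1. This proves eq. (5).

The mean of $NP$ is exactly 1, so $\mathcal D=\frac12\mathrm{mean}\,(NP-1)^2+O(\varepsilon^3)$. Replacing the mean by an integral and applying Parseval's identity gives eq. (6).

Finally, let $f$ be even. If $u$ is odd, then the function $g=g(u)$ displayed above is odd, and so has mean zero. Letting $t\to\infty$ in eq. (16), with $g$ constant in time, gives $\|M_h^{-1}g(u)\|_*\le C_1(\varepsilon+\|u\|_*^2)$. The continuous map $u\mapsto M_h^{-1}g(u)$ therefore preserves the ball $\|u\|_*\le2C_1\varepsilon$ of odd functions. Brouwer's theorem provides an equilibrium, and $2C_1\varepsilon\le r$ after decreasing $\varepsilon_0$. QED.

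**Corollary 1:** We have $\alpha(\kappa)\ge2d/(3d-1)$, with equality exactly when $|\kappa_1|=\dots=|\kappa_d|$. In Proposition 6, for all large $t$,

$$\mathcal D\le\Big(\frac{d-1}{3d-1}\Big)^2I+O(\varepsilon^3+\varepsilon^2h).$$

*Proof:* Jensen's inequality for the strictly convex function $s/(1-s)$ gives $\omega\ge2d/(d-1)$, with the stated equality case. Expanding the logarithms gives $I=\frac12\varepsilon^2\sum|\hat f(\kappa)|^2+O(\varepsilon^3)$, where the sum runs over the $\kappa$ off the axes. Compare this with eq. (6). QED.

## Appendix 4: Diagonal ridges

Let $d=2$ and $p(v)=\varphi(v^1+v^2)$. A *ridge lattice* is one of the form

$$w^1-w^2=x_1-x_2,\qquad w^1+w^2=\tau_m\quad\text{when }x_1+x_2=mh,$$

where $\tau_{m+n}=\tau_m+1$ and the slopes $\sigma_m=(\tau_{m+1}-\tau_m)/h$ are positive. Its quadrilaterals are convex kites, it is untangled, and $\det\nabla w=\sigma_m$.

**Proposition 7:** Let $\varphi$ be smooth, positive and 1-periodic, with integral 1.

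(a) Any sequence of ridge equilibria with $n\to\infty$, whose slopes stay in a compact subset of $(0,\infty)$, is $K$-regular for some $K$. Its weight density converges uniformly to the solution $\lambda$ of eq. (7), and $\mathcal D\to\mathcal D_\infty=\int_0^1\varphi\log(\varphi/\lambda)$.

(b) If $\varphi$ is even, such equilibria exist for all large $n$.

*Proof:* Both $S(x)$ and $p$ are symmetric about the line through $w(x)$ in the direction $(1,1)$. Hence $F^1=F^2=\frac12(F^1+F^2)$. This is the probability of the upper-right quadrant of $S(x)$ minus that of its lower-left quadrant. For $a,b>0$, define

$$\ell(\xi)=a\min(1,2-\xi)+b(1-\xi)_+,\qquad R(a,b)=\{(\xi,\zeta):0<\xi<2,\ \xi<\zeta<\ell(\xi)\}.$$

Measure the distances of $v^1-v^2$ and $v^1+v^2$ from their values at $w(x)$ in units of $h$, and call them $\xi$ and $\zeta$. Then

$$\frac{F^1}{h^2}=\iint_{R(\sigma_m,\sigma_{m+1})}\varphi(\tau_m+h\zeta)\,d\xi\,d\zeta-\iint_{R(\sigma_{m-1},\sigma_{m-2})}\varphi(\tau_m-h\zeta)\,d\xi\,d\zeta. \tag{19}$$

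Let $U(a,b)$ be the area of $R(a,b)$, and $V(a,b)$ the integral of $\zeta$ over it. If $\xi^*$ is the unique root of $\ell(\xi)=\xi$, then $U$ is $C^1$, with

$$U_a=\int_0^{\xi^*}\min(1,2-\xi)\,d\xi,\qquad U_b=\int_0^{\xi^*}(1-\xi)_+\,d\xi,\qquad U_a-U_b\ge\tfrac12\min(1,\xi^*)^2. \tag{20}$$

Put $\delta_m=\sigma_m-\sigma_{m-1}$. Let $\bar U_a,\bar U_b$ be the averages of $U_a,U_b$ along the segment from $(\sigma_{m-1},\sigma_{m-2})$ to $(\sigma_m,\sigma_{m+1})$. At an equilibrium, eq. (19) gives

$$(\bar U_a+\bar U_b)\delta_m+\bar U_b(\delta_{m+1}+\delta_{m-1})=-h\frac{\varphi'(\tau_m)}{\varphi(\tau_m)}\big[V(\sigma_m,\sigma_{m+1})+V(\sigma_{m-1},\sigma_{m-2})\big]+O(h^2). \tag{21}$$

Evaluate this where $|\delta_m|$ is largest. By eq. (20), $\max|\delta_m|\le Ch$, which proves regularity.

We may take $\tau_0\in[0,1)$. Along a subsequence, $\tau_m$ and $\sigma_m$, as functions of $mh$, converge uniformly to a function $T$ and its derivative $\sigma$. Moreover, $\delta_m/h\to\sigma'$ weak-$*$. Hence, almost everywhere,

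$$(U_a+3U_b)(\sigma,\sigma)\;\sigma'=-2V(\sigma,\sigma)\,\frac{\varphi'(T)}{\varphi(T)}. \tag{22}$$

For $a=b=\sigma$, we have $\xi^*=2\sigma/(1+\sigma)$, and $R$ is the triangle with vertices $(0,0)$, $(0,2\sigma)$ and $(\xi^*,\xi^*)$. Thus

$$V=\frac{4\sigma^3(\sigma+2)}{3(1+\sigma)^2},\qquad U_a+3U_b=\frac1{(1+\sigma)^2}\begin{cases}2\sigma(\sigma+4),&\sigma\le1,\\3\sigma^2+6\sigma+1,&\sigma\ge1.\end{cases}$$

The limiting weight density at $v^1+v^2=T$ is $\lambda=1/\sigma$. Since $T'=\sigma$, eq. (22) says that

$$(\log\lambda)'=\beta\,(\log\varphi\circ T)',\qquad\beta=\frac{2V}{\sigma^2(U_a+3U_b)}.$$

This $\beta$ is the function in eq. (8). Differentiating eq. (7) shows that $d\log\Psi/d\log\lambda=1/\beta$, so $\Psi(\lambda)=c\varphi$.

As $\Psi$ is an increasing bijection of $(0,\infty)$, the condition $\int_0^1\lambda=1$ determines $c$. The whole sequence of weight densities therefore converges. Finally, $NP\to\varphi(T)\sigma$ along each of the subsequences above, and a change of variables gives the limit of $\mathcal D$. This proves (a).

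For (b), put $\Lambda=\max\varphi/\min\varphi$. The solution $\lambda$ of eq. (7) takes the value 1 somewhere, $\Psi(1)=1$, and $0<\beta<1$. Hence $1/\Lambda\le\lambda\le\Lambda$. The same bounds hold for each profile $\varphi_\mu=1-\mu+\mu\varphi$, $0\le\mu\le1$.

Let $\Omega$ be the set of ridge lattices with $\tau_{-m}=-\tau_m$ and all slopes in $(1/(2\Lambda),2\Lambda)$. It is a bounded, open, convex set in the coordinates $\tau_m$, $0<m<n/2$. By eq. (19), $F^1$ is odd in $m$. It therefore suffices to solve the equations $F^1=0$ for $0<m<n/2$.

For large $n$, these equations have no solution on $\partial\Omega$, for any $\mu$. Otherwise, take a sequence of such solutions with $\mu$ convergent. The proof of (a) applies to it and shows that the slopes eventually lie arbitrarily close to $[1/\Lambda,\Lambda]$, a contradiction.

For $\mu=0$, the right-hand side of eq. (21) is exactly zero. By eq. (20), all $\delta_m$ then vanish, and the only solution is $\tau_m=mh$. The same inequality shows that the linearization at this solution is injective. The Brouwer degree on $\Omega$ is thus $\pm1$ for $\mu=0$, and hence for $\mu=1$. QED.

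**Corollary 2:** In Proposition 7, $\mathcal D_\infty\le I/3$. If $\varphi\ge1/2$, then also $\mathcal D_\infty\ge(I-2)/3$. Hence $\mathcal D_\infty$ is unbounded over even profiles, and the constant $1/3$ is sharp.

*Proof:* Both marginals of $p$ are uniform, so $I=\int\varphi\log\varphi$. Let $\langle\cdot\rangle$ denote expectation under $\varphi$, and put

$$X=\log\varphi-I,\qquad Y=\log(\varphi/\lambda)-\mathcal D_\infty.$$

Both have mean zero, and $\langle e^{-X}\rangle=e^I$, $\langle e^{-Y}\rangle=e^{\mathcal D_\infty}$. By eq. (8), $dY/dX=1-\beta$ lies in $(0,1/3)$. So $e^{-3Y}$ is a decreasing function of $X$, and $X-3Y$ is an increasing one. Chebyshev's association inequality gives $\langle e^{-3Y}(X-3Y)\rangle\le0$. Using $e^{-s}\ge1-s$ and then Jensen's inequality, we obtain

$$e^I\ge\big\langle e^{-3Y}(1-(X-3Y))\big\rangle\ge\langle e^{-3Y}\rangle\ge e^{3\mathcal D_\infty}.$$

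Now let $\varphi\ge1/2$. Since $\lambda=1$ somewhere, $c\le2$. For $\lambda\ge1$ we have $\Psi(\lambda)\ge(2\lambda^2/3)^{3/4}$. It follows that $\lambda\le\sqrt{3/2}\,(2\varphi)^{2/3}$ everywhere, and so

$$\mathcal D_\infty\ge\frac I3-\frac23\log2-\frac12\log\frac32\ge\frac{I-2}3.$$

Taking $\varphi$ equal to $1/2$ plus an increasingly narrow even bump of mass $1/2$ makes $I\to\infty$. QED.
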